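# THE PLUG-IN DICHOTOMY FROM ONE STOPPED MARTINGALE: SHORT PROOFS OF SHARP REGRET CONSTANTS UNDER AN INFORMATION FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that receives information at a guaranteed rate can still fail if it feeds its estimates into a slightly wrong formula. Anonymous (2027) states this as a dichotomy: an exact plug-in map has logarithmic regret with an explicit constant, and an inexact one has linear regret. We give an elementary proof. Optional stopping turns the regret into an integral over deterministic times, after which each branch takes a few lines. No exponential concentration bound or renewal limit theorem is needed. Two phrases in the original statement are false if read literally, and we correct them. For event-triggered estimation we prove the two-sided formula $C_\Delta\log\tau+O(1)$. We also obtain the matching lower bound by expanding a single square, and this argument covers every threshold policy, with no consistency assumption.

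## 1 INTRODUCTION

Logarithmic regret usually has a simple cause. An estimate based on $t$ observations is off by about $t^{-1/2}$, a smooth cost squares the error, and $1/t$ integrates to a logarithm. This mechanism appears in adaptive control (Lai, 1986) and in sequential prediction (Grünwald & de Rooij, 2005). The technical work lies in the remainders, particularly when the learner's own actions determine when it next acts.

**Setting.** Anonymous (2027), called *the source* below, considers a learner that acts in cycles of random length. Before each cycle it applies a fixed map $\widehat a$ to its current estimate. The source's main theorem (its Theorem 5) says that the order of the regret is decided by the residual $r$ of this map at the true parameter. Its Theorems 7 and 9 give the sharp constant for remote estimation of a Wiener process.

**The simplification.** We keep the clock deterministic and use inequalities that hold on the whole parameter set. Most of the supporting arguments then become unnecessary:

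| claim | the source uses | used here |
|---|---|---|
| exact map | sub-exponential concentration, delta method, asymptotics of random cycle times | one pointwise inequality, integrated in $t$ |
| inexact map | almost sure convergence, renewal-reward limit | bounded convergence |
| lower bound | global strong convexity, localisation, clipping, local consistency, multivariate van Trees | one integration by parts and one square |

**Contributions.**

1. **A short proof of the dichotomy** (Thm. 2), from a single identity (Lemma 1).
2. **The bounded remainder** (Thm. 4). The source's proof has errors $o(1/t)$, which integrate only to $o(\log\tau)$. We obtain the stated $O(1)$, in both directions.
3. **A lower bound for all threshold policies** (Thm. 5), valid at finite horizons.

No result of the source is used.

## 2 SETUP

**Model.** Cycle $n\ge1$ occupies $[S_{n-1},S_n)$, with $S_0=0$. It has length $T_n\ge\Delta>0$ and cost $C_n$. At its start the learner uses past observations to choose an action in a compact interval $\mathcal A$. We write $a_t$ for the action in force at time $t$. Given the past, the law of $(T_n,C_n)$ depends only on the action and on a parameter $\vartheta$, whose true value is $\vartheta_0$. Put
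$$m(a)=\mathbb E_a[T],\qquad J(a)=\mathbb E_a[C]/m(a),$$
showing $\vartheta$ only when it varies. The letter $K$ denotes a constant that may change from line to line.

**Regret.** With $J^*=\min J$,
$$\mathrm{Regret}(\tau)=\mathbb E\sum_{n:\,S_n\le\tau}C_n-\tau J^*.$$

**Assumption 1 (smooth interior optimum).** The truth is interior to a compact $\Theta_0\subset\mathbb R^d$, onto which estimates are projected. The function $J$ is continuous and has a unique minimiser $a^*$, interior to $\mathcal A$. It is $C^2$ near $a^*$, with $J'':=J''(a^*)>0$. The map $\vartheta\mapsto a^*(\vartheta)$ is $C^1$ near $\vartheta_0$.

**Assumption 2 (cycle tails).** With $Z=1+T+|C|$, the function $\omega(x)=\sup_a\mathbb E_a[Z;\,Z>x]$ is finite and $o(1/x)$.

The source leaves the cycle model of its general theorem implicit. Assumption 2 serves only to make the unfinished last cycle negligible. Any uniformly bounded moment of order above two implies it, and both instances in the source have all moments (Appendix B.1).

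**Efficiency.** Let $\hat\vartheta_t$ be the estimate in force at time $t$, and put $\delta_t=\hat\vartheta_t-\vartheta_0$. An *information floor* is a bound $\mathcal I_t\succeq ctI_0\succ0$ on the Fisher information of every policy for large $t$. Set $V=(cI_0)^{-1}$. All we need from an efficient estimator is that, for every vector $u$ and every $\epsilon>0$,
$$\limsup_{t\to\infty}t\,\mathbb E(u^\top\delta_t)^2\le u^\top Vu,\qquad \int_0^\tau\mathbb P(|\delta_t|>\epsilon)\,dt=o(\log\tau).\tag{1}$$

The source's proof uses the first property and a stronger form of the second, which it gets from concentration. Both already follow from efficiency in the usual sense, namely that $\zeta_t=\mathcal I_t^{1/2}\delta_t$ tends to a standard normal vector in law and in second moments. The first is then immediate from the floor. For the second, $|\zeta_t|^2$ is uniformly integrable as $t\to\infty$ and $t|\delta_t|^2\le K|\zeta_t|^2$, so $\mathbb P(|\delta_t|>\epsilon)=o(1/t)$.

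## 3 THE DICHOTOMY FOLLOWS FROM ONE IDENTITY

Put $\Omega(\tau)=\sum_{0\le k\le\tau/\Delta}\omega(k\Delta)$. This is $o(\log\tau)$ under Assumption 2, and $O(1)$ if $Z$ has bounded third moments.

**Lemma 1 (regret on a deterministic clock).** *Uniformly over policies,*
$$\mathrm{Regret}(\tau)=\int_0^\tau\mathbb E[J(a_t)-J^*]\,dt+O(\Omega(\tau)).\tag{2}$$
*Likewise, the expected number of cycles completed by time $\tau$ is $\int_0^\tau\mathbb E[1/m(a_t)]\,dt+O(\Omega(\tau))$.*

**Theorem 2 (dichotomy).** *Suppose Assumptions 1–2 and (1) hold. Let $a_t=\widehat a(\hat\vartheta_t)$ for a continuous map $\widehat a:\Theta_0\to\mathcal A$, and put $r=\widehat a(\vartheta_0)-a^*$.*

*(i) If $r=0$ and $\widehat a$ is differentiable at $\vartheta_0$, then*
$$\limsup_{\tau\to\infty}\frac{\mathrm{Regret}(\tau)}{\log\tau}\le\tfrac12J''\,\nabla\widehat a^\top(cI_0)^{-1}\nabla\widehat a .$$
*For the exact map $\widehat a=a^*(\cdot)$, the bound is $\frac12J''\,\nabla a^{*\top}(cI_0)^{-1}\nabla a^*$.*

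*(ii) If $r\ne0$, then $\mathrm{Regret}(\tau)/\tau\to J(a^*+r)-J^*>0$. This rate is $\frac12J''r^2(1+o(1))$ as $r\to0$.*

Both parts are read off the integrand in (2); see Appendix A.2.

**Remark 3 (two necessary corrections).** The source writes the rate in (ii) as $\frac12J''r^2$ for fixed $r$, and writes the hypothesis of (i) as an equality at the true parameter. Neither can be taken literally. Consider unit cycles that each reveal one $\mathcal N(\vartheta,1)$ sample, with $J(a;\vartheta)=(a-\vartheta)^2+(a-\vartheta)^4$. Take $\vartheta_0=0$, $\Theta_0=[-1,1]$, $\mathcal A=[-2,2]$ and the projected sample mean.

- The map $x\mapsto x+r$, for $0<|r|\le1$, has rate $r^2+r^4$ rather than $r^2$.
- The map $x\mapsto2x$ has $r=0$ and regret asymptotic to $4\log\tau$, four times the printed bound.
- The map $x\mapsto|x|^{1/2}$ has $r=0$ and regret of order $\sqrt\tau$.

So the quadratic rate is a small-$r$ expansion, and "exact" should mean exact near the truth, as it is for the source's algorithm. Theorem 2 contains the source's theorem so understood.

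## 4 THE EXACT PLUG-IN HAS A BOUNDED REMAINDER AND THE BEST CONSTANT

**Event-triggered estimation.** A Wiener process of variance rate $\sigma^2$ is sampled every $\Delta$ time units. The error $e_t$ is its increment since the start of the current cycle. The action is a threshold $a\in\mathcal A=[\underline\beta,\overline\beta]\subset(0,\infty)$, and a report ends the cycle at the first sample with $|e_t|\ge a$. The report needs an independent number $A\sim\mathrm{Geom}(q)$ of attempts, and the cycle costs $\rho c_0A+\lambda\int e_t^2\,dt$. The learner sees the sampled increments and the attempt counts.

Here $\vartheta=(\sigma^2,q)$ and $\Theta_0\subset(0,\infty)\times(0,1]$, and $a^*$ is the source's $\beta^*_\Delta$. We assume only that $\vartheta_0$ and $a^*$ are interior. Appendix B verifies everything else in Assumptions 1–2, and shows that $m$, $J$ and $a^*(\cdot)$ are smooth and that $\Omega=O(1)$.

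**The algorithm.** CE-Exact starts from any threshold. After $n$ reports, it takes $\hat\sigma^2$ to be the sum of all squared increments divided by $S_n$, and $\hat q=n/\sum_{i\le n}A_i$. It projects this pair onto $\Theta_0$ and plays the threshold in $\mathcal A$ that is optimal for the result.

**Theorem 4 (regret of CE-Exact).** *CE-Exact has $\mathrm{Regret}(\tau)=C_\Delta\log\tau+O(1)$, where*
$$C_\Delta=\tfrac12J''\big[2\Delta s_\sigma^2+(1-q)m_*s_q^2\big],\qquad m_*=m(a^*),\quad s_\sigma=\frac{\partial a^*}{\partial\log\sigma^2},\quad s_q=\frac{\partial a^*}{\partial\log q}.$$
*With the same estimates and a continuous map of residual $r\neq0$, the conclusion of Theorem 2(ii) holds.*

The proof (Appendix A.3) shows that cycle $n+1$ contributes $C_\Delta/n+O(n^{-3/2})$. Because the sum is logarithmic, the number of cycles is needed only up to a constant factor.

**Theorem 5 (lower bound without consistency).** *There are $K,\varepsilon_0>0$ such that, for every policy, every $0<\varepsilon\le\varepsilon_0$ and every $\tau\ge\varepsilon^{-2}$,*
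$$\sup_{|\vartheta-\vartheta_0|\le\varepsilon}\mathrm{Regret}_\vartheta(\tau)\ge\big(C_\Delta(\vartheta_0)-K\varepsilon\big)\log(\varepsilon^2\tau)-K.$$
*In particular, for $\varepsilon=(\log\tau)^{-1/2}$, the left side divided by $\log\tau$ has lower limit at least $C_\Delta(\vartheta_0)$.*

The last sentence is the source's Theorem 9 without its restriction to locally consistent policies. The proof (Appendix A.4) uses the signed square root of $J-J^*$. In that coordinate the loss is exactly quadratic on all of $\mathcal A$, so the action need not be localised.

## 5 RELATED WORK

**Plug-in learning.** The dichotomy, the algorithm and the constant $C_\Delta$ are due to the source. Our upper bounds share with it the classical outline of a Taylor expansion followed by a harmonic sum. Grünwald & de Rooij (2005) carry out that outline with a bounded remainder for i.i.d. data under logarithmic loss. Tang et al. (2024) prove logarithmic upper and lower bounds for sampling a Wiener process under unknown delays.

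**Random clocks.** Splitting the cost of an adaptive controller into a martingale and a sum of gaps goes back to Mandl (1974), and Lemma 1 is a version for cycles. Replacing a random sample size by a deterministic one, as in Appendix A.3, is the idea of Anscombe (1952). Appendix B.3 adapts the continuous-fit argument familiar from optimal stopping.

**Lower bounds.** Our integration by parts is the one behind the van Trees inequality (Gill & Levit, 1995; Gassiat & Stoltz, 2024), and the shrinking prior follows the source. The principle that information beyond that of the optimal policy must be paid for in regret is taken from Ziemann & Sandberg (2022). Gradina (2026) uses van Trees to find sharp $\sqrt T$ constants over all policies for a quadratic loss. Chen & Özgür (2024) and Young (2026) extend the inequality to $L_p$ losses by other means. The signed root is the one-dimensional Morse lemma. What we add is the combination of these devices into a short proof.

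## 6 LIMITATIONS

Actions are scalar and fixed within each cycle, as in the source's regret decomposition. If Assumption 2 is weakened to bounded second moments of $Z$, our proof still gives Theorem 2(ii) and the order $O(\log\tau)$ in (i), but not the constant. Throughout, $\Delta$ is fixed. We do not revisit the source's expansions as $\Delta\to0$, its crossover corollary or its experiments.

## A PROOFS

Sections A.1 and A.2 are the whole proof of the dichotomy.

### A.1 Proof of Lemma 1

The stopping time $\nu=\min\{n:S_n>\tau\}$ is at most $1+\tau/\Delta$. By the definition of $J$, the variables $C_n-T_nJ(a_{S_{n-1}})$ are martingale differences. Their sum up to $\nu$ therefore has mean zero, which says that
$$\mathbb E\sum_{n<\nu}C_n-\mathbb E\int_0^\tau J(a_t)\,dt=\mathbb E\big[(S_\nu-\tau)J(a_\tau)-C_\nu\big].$$
The right side is at most $K\,\mathbb EZ_\nu$ in absolute value. The event $\nu=n$ forces $Z_n>\tau-S_{n-1}\ge0$. Since $\omega$ is non-increasing and the $S_n$ are at least $\Delta$ apart,
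$$\mathbb EZ_\nu\le\mathbb E\sum_{n:\,S_{n-1}\le\tau}\omega(\tau-S_{n-1})\le\Omega(\tau).\tag{3}$$
This proves (2). To count cycles, replace $C_n$ by $1$ and $J$ by $1/m$. □

### A.2 Proof of Theorem 2

**(ii) Inexact map.** By (1), $\delta_t\to0$ in probability. The function $J\circ\widehat a$ is bounded and continuous, so the integrand in (2) tends to $J(a^*+r)-J^*$, and so does its time average. The limit is positive because the minimiser is unique. Its expansion in $r$ is Taylor's formula.

**(i) Exact map.** Put $w=\sqrt{J''/2}\,\nabla\widehat a(\vartheta_0)$. The function $g(\delta)=J(\widehat a(\vartheta_0+\delta))-J^*$ is bounded and equals $(w^\top\delta)^2+o(|\delta|^2)$. Hence for each $\eta>0$ there is $\epsilon>0$ such that, everywhere,
$$g(\delta)\le(w^\top\delta)^2+\eta|\delta|^2+K\,\mathbf 1\{|\delta|>\epsilon\}.$$
Insert this in (2) and apply (1):
$$\limsup_{\tau\to\infty}\mathrm{Regret}(\tau)/\log\tau\le w^\top Vw+\eta\operatorname{tr}V.$$
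Let $\eta\downarrow0$. □

### A.3 Proof of Theorem 4

The estimates are consistent by the strong law, and consistency is all that the proof of Theorem 2(ii) uses. It remains to treat CE-Exact.

Write $\xi_n=\mathcal O(\alpha_n)$ if $\|\xi_n\|_p\le K_p\alpha_n$ for every finite $p$. Such bounds multiply, by Hölder's inequality. For martingale differences $d_i$ and $p\ge2$, the inequality of Burkholder (1973), followed by Minkowski's, gives
$$\Big\|\sum_{i\le n}d_i\Big\|_p\le K_p\Big\|\Big(\sum_{i\le n}d_i^2\Big)^{1/2}\Big\|_p\le K_p\sqrt n\,\max_{i\le n}\|d_i\|_p.\tag{4}$$
Let $b_n=a_{S_n}$ be the threshold chosen after $n$ reports, and let $D(a)=m(a)(J(a)-J^*)\ge0$.

**Step 1: expand.** Let $X_i$ be $\sigma^{-2}$ times the sum of the squared increments in cycle $i$, minus $T_i$. Let $Y_i=qA_i-1$. Given the past, $X_i$ and $Y_i$ are independent and centred, with variances $2\Delta\,m(b_{i-1})$ and $1-q$; for $X_i$ these are Wald's two identities. All moments of $X_i$, $Y_i$ and $T_i$ are bounded (B.1). Since $S_n\ge n\Delta$, (4) gives, before projection,
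$$u_n:=\frac{\hat\sigma^2}{\sigma^2}-1=\frac{\sum_{i\le n}X_i}{S_n}=\mathcal O(n^{-1/2}),\qquad v_n:=\frac q{\hat q}-1=\frac{\sum_{i\le n}Y_i}{n}=\mathcal O(n^{-1/2}).$$
The threshold $b_n$ is a fixed function of $(u_n,v_n)$, smooth near the origin, where it has value $a^*$ and gradient $(s_\sigma,-s_q)$. For a bounded function, a Taylor remainder bound near the origin extends to the whole domain after enlarging the constant. Therefore
$$m(b_n)=m_*+\mathcal O(n^{-1/2}),\qquad D(b_n)=\tfrac12m_*J''(s_\sigma u_n-s_qv_n)^2+\mathcal O(n^{-3/2}).\tag{5}$$

**Step 2: take the mean.** Apply (4) to $T_i-m(b_{i-1})$ and use (5) to get $S_n=nm_*+\mathcal O(\sqrt n)$. Hence
$$u_n-\frac{\sum_{i\le n}X_i}{nm_*}=u_n\Big(1-\frac{S_n}{nm_*}\Big)=\mathcal O(1/n).$$
Substitute this in (5). Martingale differences are orthogonal, so
$$\mathbb ED(b_n)=\frac{m_*J''}{2n^2}\Big[\frac{2\Delta s_\sigma^2}{m_*^2}\,\mathbb ES_n+(1-q)s_q^2\,n\Big]+O(n^{-3/2})=\frac{C_\Delta}n+O(n^{-3/2}).$$

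**Step 3: sum.** By (3), and by conditioning at the start of each cycle,
$$\mathrm{Regret}(\tau)=\mathbb E\sum_{n\le\nu}(C_n-J^*T_n)+O(1)=\sum_{n\ge0}\mathbb E[D(b_n);\,S_n\le\tau]+O(1).$$
Terms with $n>\tau/\Delta$ vanish, so the sum is at most $C_\Delta\log\tau+O(1)$. For the reverse bound, keep only $n\le n_1=\lfloor\tau/(2m_*)\rfloor$. Dropping the condition $S_n\le\tau$ from these terms changes their sum by at most $K\tau\,\mathbb P(S_{n_1}>\tau)$, which is $O(1)$ by Chebyshev's inequality. □

### A.4 Proof of Theorem 5

Constants here do not depend on the policy, $\varepsilon$ or $\tau$.

**Step 1: make the loss a square.** Taylor's formula gives $J(a;\vartheta)-J^*(\vartheta)=(a-a^*(\vartheta))^2H(a,\vartheta)$ with $H$ smooth. The minimum is unique and nondegenerate, so $H(\cdot,\vartheta_0)>0$ on $\mathcal A$. By compactness, $H$ stays bounded away from zero for $|\vartheta-\vartheta_0|\le\varepsilon_0$, for some small $\varepsilon_0\le1$. On this set the function
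$$f(a,\vartheta)=(a-a^*(\vartheta))\sqrt{H(a,\vartheta)}$$
is smooth, with $f^2=J-J^*$ and $|a-a^*(\vartheta)|\le K|f|$. Put
$$I(a,\vartheta)=\operatorname{diag}\Big(\frac1{2\sigma^4\Delta},\ \frac1{q^2(1-q)\,m(a;\vartheta)}\Big),\qquad z=\sqrt{J''/2}\;I(a^*,\vartheta_0)^{-1}\nabla a^*(\vartheta_0).$$
The Lipschitz functions $-z^\top\nabla_\vartheta f$ and $z^\top Iz$ both equal $C_\Delta=C_\Delta(\vartheta_0)$ at $(a^*,\vartheta_0)$. So for all $a\in\mathcal A$ and $|\vartheta-\vartheta_0|\le\varepsilon$,
$$|z^\top\nabla_\vartheta f+C_\Delta|+|z^\top Iz-C_\Delta|\le K(\varepsilon+|f|)\le K(\varepsilon+f^2/\varepsilon).\tag{6}$$

**Step 2: integrate by parts.** Let $\ell=\varepsilon/(1+|z|)$. Draw $s$ from the density $\Lambda(s)=\ell^{-1}\cos^2(\pi s/2\ell)$ on $[-\ell,\ell]$, and run the policy at $\vartheta=\vartheta_0+sz$. Expectations now include $s$. Write
$$f_t=f(a_t,\vartheta),\qquad d(t)=\mathbb Ef_t^2,\qquad B=\int_0^\tau d(t)\,dt.$$
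By Lemma 1, the supremum in the theorem is at least $B-K$.

The likelihood $p_s$ of the observations up to time $t$ is a product of Gaussian and geometric factors, because the policy contributes no factor depending on $s$. Let $L_t=\partial_s\log(\Lambda p_s)$. For fixed observations, including any random seed, $a_t$ is fixed and $f_t\Lambda p_s$ vanishes at $s=\pm\ell$. Integrate its derivative over $s$ and then over the observations. With (6), this gives
$$\mathbb E[f_tL_t]=-\mathbb E[z^\top\nabla_\vartheta f(a_t,\vartheta)]\ge C_\Delta-K\varepsilon-Kd(t)/\varepsilon.$$

Given $s$, the scores of successive observations are martingale differences. So, with $N_t$ the number of reports by time $t$,
$$\mathbb EL_t^2=\frac{\pi^2}{\ell^2}+\mathbb E\Big[\frac{z_1^2\lfloor t/\Delta\rfloor}{2\sigma^4}+\frac{z_2^2N_t}{q^2(1-q)}\Big]\le\frac K{\varepsilon^2}+\int_0^t\mathbb E[z^\top I(a_x,\vartheta)z]\,dx,$$
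where we used the cycle count in Lemma 1. For $t\le\tau$, (6) bounds the last integral by $(C_\Delta+K\varepsilon)t+KB/\varepsilon$.

**Step 3: expand a square.** Since $\mathbb E(f_t-L_t/t)^2\ge0$,
$$d(t)\ge\frac{2\,\mathbb E[f_tL_t]}t-\frac{\mathbb EL_t^2}{t^2}\ge\frac{C_\Delta-K\varepsilon}t-\frac{Kd(t)}{\varepsilon t}-\frac{K(B/\varepsilon+\varepsilon^{-2})}{t^2}.$$
Integrating over $[\varepsilon^{-2},\tau]$ gives
$$B\ge(C_\Delta-K\varepsilon)\log(\varepsilon^2\tau)-K\varepsilon B-K.$$
Move $K\varepsilon B$ to the left, divide by $1+K\varepsilon$, and enlarge $K$. □

## B THE MODEL SATISFIES THE ASSUMPTIONS

The source assumes or asserts the following facts. We check them so that Section 4 is self-contained.

### B.1 Moments

An increment of absolute value at least $2\overline\beta$ always ends the cycle. The number $N$ of steps in a cycle therefore has a geometric tail, uniformly on $\mathcal A\times\Theta_0$. Let $\xi_j$ be a fixed function of the Brownian increments within step $j$. It is independent of $\{N\ge j\}$, so
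$$\Big\|\sum_{j\le N}\xi_j\Big\|_p\le\|\xi_1\|_p\sum_j\mathbb P(N\ge j)^{1/p}\le K_p\|\xi_1\|_p.$$
Within a step, $|e_t|$ is at most $\overline\beta$ plus the maximal displacement in that step. Hence $T$, $C$ and $X_i$ have uniformly bounded moments of all orders, as does the geometric variable $A$. In particular $\Omega=O(1)$, uniformly on $\Theta_0$. The source's sequential tests also have geometric tails, since one large observation ends a test.

### B.2 Smoothness

Let $y=a/(\sigma\sqrt\Delta)$ and $P_yg(x)=\int_{-y}^y\varphi(z-x)g(z)\,dz$, with $\varphi$ the standard normal density. Let $M(y)$ and $U(y)$ be the values at $0$ of $(1-P_y)^{-1}=\sum_kP_y^k$ applied to $1$ and to $x^2$. A step that starts from error $e$ has expected integrated squared error $\Delta e^2+\sigma^2\Delta^2/2$. Summing over steps,
$$m=\Delta M(y),\qquad J=\lambda\sigma^2\Delta\big(j(y)+\tfrac12\big),\qquad j=\frac{\theta+U}M,\quad\theta=\frac{\rho c_0}{q\lambda\sigma^2\Delta^2}.$$
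Rescaled to $C[-1,1]$, the operator $P_y$ has kernel $y\varphi(y(z-x))$. It is smooth in $y$ and has norm below one. So $(1-P_y)^{-1}$, $m$ and $J$ are smooth.

### B.3 The optimum is unique and nondegenerate

Suppose $j'(y_0)=0$, and put $\gamma=j(y_0)$. Let $h(\cdot,y)$ solve $h=x^2-\gamma+P_yh$. It is smooth and even in $x$, and
$$\theta+h(0,y)=M(y)(j(y)-\gamma).\tag{7}$$
Differentiating the equation for $h$ in $y$ gives
$$\partial_yh(x,y)=h(y,y)\,G(x,y),\qquad G=(1-P_y)^{-1}[\varphi(y-\cdot)+\varphi(y+\cdot)]>0.$$
The first derivative of (7) at $y_0$ forces $h(y_0,y_0)=0$, and so $\partial_yh(\cdot,y_0)=0$. The second derivative then reads
$$M(y_0)\,j''(y_0)=\partial_xh(y_0,y_0)\,G(0,y_0).$$

Let $k=\partial_xh(\cdot,y_0)$, an odd function. Differentiate the equation for $h$ in $x$ and integrate by parts. The boundary terms vanish, leaving
$$k(x)=2x+\int_0^{y_0}[\varphi(z-x)-\varphi(z+x)]\,k(z)\,dz.$$
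On $[0,y_0]$ this kernel is nonnegative and has norm below one, so iteration gives $k(x)\ge2x$. Thus $j''(y_0)>0$.

Every critical point of $j$ is therefore a strict local minimum, so there is at most one. The interior minimiser $a^*$ is unique and has $J''>0$, and $a^*(\cdot)$ is smooth near $\vartheta_0$ by the implicit function theorem. □
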